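# On the Effect of Many Spurious Features: Sharp Thresholds and Optimal Bounds for the Performance Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Rebalancing the training data is a standard remedy for spurious correlations, and planning it requires knowing how testing accuracy responds to the training proportions. For the optimal linear classifier in a Gaussian model with one binary spurious feature, Wang and Wang (2024) bounded this response under a condition on feature separability. We treat any number of spurious features, with arbitrary dependence and any finite set of attribute values. We determine exactly the separabilities for which a Lipschitz bound holds, and we find the best constant on the probit scale up to an absolute factor. Beyond the threshold, accuracy can jump. For binary features, the one-feature condition, applied to the total spurious separability, remains sufficient if and only if the invariant separability is at least $(15-\sqrt{33})/2$. For independent features the total does not matter: it suffices that no single spurious feature is more separable than the invariant one.

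## 1 INTRODUCTION

A classifier trained on biased data can learn features that predict the label only in training. In the waterbird dataset (Sagawa et al., 2019), the bird is the **invariant feature** and the background is a **spurious feature**. The damage depends on how often the two agree, the **correlation ratio** $\zeta$, and on the **separabilities** $m_{\rm inv},m_{\rm spur}$ of the two features.

Wang and Wang (2024, Theorem 4) quantified this for one binary spurious feature. Write $T(m)=m+4\sqrt{m+1}+4$. If $m_{\rm spur}<T(m_{\rm inv})$, their bound on the testing accuracy $A$ reads

$$|A(\zeta_{\rm te};\zeta_{\rm tr})-A(\zeta_{\rm te};\zeta'_{\rm tr})|\le\frac{m_{\rm spur}M(\zeta_{\rm te}+2)}{2\sqrt{2\pi m_{\rm inv}}}\cdot\frac{|\zeta_{\rm tr}-\zeta'_{\rm tr}|}{\zeta(1-\zeta)}.\tag{1}$$

Here $\zeta$ lies between the two training ratios, and $M$ depends on the separabilities.

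Real data contain many spurious features, which may occur together. The classifier can then turn in many directions, and the scalar equation behind (1) is unavailable. It is also unclear whether the constant in (1) has the right size. Our contributions are the following.

- We compute an explicit index $\kappa(m_{\rm inv},m_{\rm spur})$. A Lipschitz bound holds for all group structures with these separabilities if and only if $\kappa<1$.
- In that range we prove a bound that is optimal up to an absolute factor and independent of the numbers of features and groups. It covers the whole range of (1). When $m_{\rm spur}=m_{\rm inv}\to\infty$, the constant in (1) grows like $\sqrt{m_{\rm inv}}$, while ours stays below $2$.
- For independent features we prove a bound with no restriction on the total spurious separability. We also show that imposing the hypothesis of (1) on each feature separately is not enough.

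Section 2 discusses earlier work, section 3 states the results, and section 4 describes their limits. The appendix contains all proofs.

## 2 RELATED WORK

**The Correlation Ratio.** Gaussian models of spurious correlation are common (e.g., Sagawa et al., 2020), and Nagarajan et al. (2020) distinguish statistical from geometric causes of failure. The closest work is Wang and Wang (2024). The model, the accuracy formula, the stationarity equation and the function $T$ are theirs, as is the observation that several stationary classifiers appear above $T$. Wang et al. (2026) add adversarial perturbations. Pan et al. (2026) add an intercept and class imbalance, and differentiate the optimality equations to guide data collection. Both concentrate on one spurious feature. To our knowledge, neither sharpens (1) or gives a threshold for several features.

**Feature Properties.** Alloula et al. (2025) bound the change in a subgroup's accuracy by the change in overall accuracy plus a total variation measure of subgroup separation. Their bound needs no Gaussian assumption, but it does not tend to zero with the change in training proportions.

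**Optimal Linear Rules for Gaussian Mixtures.** The same objective appears in minimum bit-error-rate detection. Yeh and Barry (2000) derive its fixed-point equation, and Wang et al. (2000) exploit convexity on the region where all margins are nonnegative. Our thresholds concern negative margins, where that convexity is lost. Parametrizing critical points by reweighted mixing proportions follows the ridgeline idea of Ray and Lindsay (2005). Miller et al. (2021) use the probit scale to compare accuracies under distribution shift.

## 3 ANALYSIS ON MANY FEATURES

### 3.1 Problem Setup

Let $y\in\{\pm1\}$ be the label and $z\in\mathbb R^p$, $p\ge2$, the whitened representation. Abbreviate $m=m_{\rm inv}>0$, $S=m_{\rm spur}>0$, $b=\sqrt m$ and $s=\sqrt S$. There are finitely many groups $g$, and

$$yz\mid g\sim\mathcal N(\mu_g,I),\qquad \mu_g=(b,u_g),\qquad\|u_g\|\le s .$$

We call such a collection of means an **$(m,S)$-family**.

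After whitening and a rotation, the $N$-feature model of Wang and Wang (2024) is the **binary family**

$$u_a=(a_2\sqrt{m_2},\dots,a_N\sqrt{m_N}),\qquad a_n=\pm1,\qquad S=\sum_{n\ge2}m_n,$$

padded with zero coordinates. Here $a_n$ records whether attribute $n$ agrees with the label, and $m_n$ is its squared Mahalanobis separation. General families also allow attributes with more than two values.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Under group proportions $\gamma$, the classifier $\operatorname{sign}(w^Tz)$ with $\|w\|=1$ has accuracy $\sum_g\gamma_g\Phi(w^T\mu_g)$. An **optimal classifier** $w_\gamma$ maximizes this quantity. Its testing accuracy is

$$A(\gamma_{\rm te};\gamma)=\sum_g\gamma_{{\rm te},g}\,\Phi(w_\gamma^T\mu_g).$$

Write $\operatorname{osc}h=\max h-\min h$. For training distributions with the same support, we use Hilbert's projective distance

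$$d(\gamma,\gamma')=\operatorname{osc}\log(\gamma'/\gamma).$$

For one binary feature, $d=|\operatorname{logit}\zeta_{\rm tr}-\operatorname{logit}\zeta_{\rm tr}'|$. By the mean value theorem, this is the last factor in (1).

### 3.2 Bounding the Performance Shift

The **boundary distribution** of $(\gamma,w)$ is $\nu_g\propto\gamma_g\phi(w^T\mu_g)$. It gives the group proportions on the decision boundary. For any distribution $\nu$ on the groups, set

$$\rho=\|\mathbb E_\nu\mu\|\ge b,\qquad \bar w(\nu)=\mathbb E_\nu\mu/\rho .$$

A **pair** $(\nu,v)$ consists of such a $\nu$ and a unit vector $v\perp\bar w(\nu)$. For a pair, define

$$X=\bar w(\nu)^T\mu,\quad Y=v^T\mu,\quad q=\mathbb E_\nu|Y|,\quad H(\nu,v)=\rho+\mathbb E_\nu[XY^2].$$

Then $\mathbb E_\nu X=\rho$ and $\mathbb E_\nu Y=0$. We call $w$ **stationary** for $\gamma$ if its boundary distribution $\nu$ satisfies $w=\bar w(\nu)$.

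**Lemma 1. (Stability)** *(i) Every optimal classifier is stationary, and its boundary distribution has $H(\nu,v)\ge0$ for all $v$.*

*(ii) If $H(\nu,v)>0$ for every stationary classifier of $\gamma$ and every $v$, then $\gamma$ has exactly one stationary classifier.*

*(iii) If the hypothesis of (ii) holds for all $\gamma_\theta\propto\gamma e^{\theta h}$, $\theta\in\mathbb R$, then $w=w_{\gamma_\theta}$ is smooth in $\theta$. For every unit $v\perp w$,*

$$\rho\,v^T\dot w+\mathbb E_\nu[XY\,\dot w^T\mu]=\mathbb E_\nu[hY].\tag{2}$$

*In particular, if $\dot w\neq0$ and $v=\dot w/\|\dot w\|$, then $\|\dot w\|\le q\operatorname{osc}(h)/(2H)$.*

A negative value of $H$ is a local property, but it forces the global optimum to be discontinuous.

**Lemma 2. (Jumps)** *Suppose a family has a pair with $H(\nu,v)<0$. However optimal classifiers are chosen, the accuracy on some group is a discontinuous function of $\gamma$ among distributions with the support of $\nu$.*

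It remains to find how negative $\mathbb E_\nu[XY^2]/\rho$ can be. Let $r_0=2+\sqrt{33}/3\approx3.915$, and define

$$\kappa_0(m,S)=\frac{(S-m)_+^2}{8(S+m)} .$$

For $S\le r_0m$ put $\kappa(m,S)=\kappa_0(m,S)$. For $S\ge r_0m$ put

$$\kappa(m,S)=\max_{m/S\le\tau\le1}\ \frac{(S\tau-m)^2}{4\tau(m+S\tau^2)}\,\max\Big\{\frac{m(1+\tau)}{m+S\tau^2},\ 1-\tau\Big\}.$$

**Lemma 3. (Instability Index)** *The two definitions agree at $S=r_0m$. Over all $(m,S)$-families in all dimensions and all their pairs,*

$$\max\ -\mathbb E_\nu[XY^2]/\rho=\kappa(m,S),$$

*and the maximum is attained with at most three groups. For one binary spurious feature, the maximum is $\kappa_0(m,S)$.*

The condition $\kappa_0<1$ is equivalent to $S<T(m)$.

Let $K(m,S)\in[0,\infty]$ be the least $K$ such that

$$\big|\Phi^{-1}(A(\gamma_{\rm te};\gamma))-\Phi^{-1}(A(\gamma_{\rm te};\gamma'))\big|\le K\,d(\gamma,\gamma')\tag{3}$$

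for all $(m,S)$-families, all $\gamma,\gamma'$ with the same support, all $\gamma_{\rm te}$, and all optimal classifiers. Our main result determines this constant.

**Theorem 4.** *(i) If $\kappa=\kappa(m,S)<1$, then optimal classifiers are unique and (3) holds with the constant*

$$K^+=\frac{\min\{S,\,5\sqrt S\}}{\sqrt m\,(1-\kappa)} .$$

*Moreover,*

$$|A(\gamma_{\rm te};\gamma)-A(\gamma_{\rm te};\gamma')|\le\frac{K^+}{\sqrt{2\pi}}\exp\Big(-\frac{(m-S)_+^2}{2(m+S)}\Big)\,d(\gamma,\gamma').\tag{4}$$

*For one binary spurious feature, these statements hold with $\kappa_0$ in place of $\kappa$.*

*(ii) There is an absolute constant $c>0$ such that $K(m,S)\ge cK^+$ whenever $\kappa<1$.*

*(iii) If $\kappa\ge1$, then $K(m,S)=\infty$. If $\kappa>1$, some family with at most three groups has a discontinuous testing accuracy.*

Since $\gamma_{\rm te}$ is arbitrary, the bounds apply to each group, and hence to worst-group accuracy. For $S\le m$, the constant in (4) is at most $5/\sqrt{2\pi}<2$. It is exponentially small in $m$ when $S/m$ stays bounded away from $1$ from below. In comparison, the value of $M$ in Wang and Wang (2024, eq. (51)) tends to $8/27$ as $S=m\to\infty$, so the constant in (1) diverges.

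**Corollary 4.1.** *(i) For one binary spurious feature with $S<T(m)$, the least constant in (3) is exactly*

$$K_1=\max_{|\tau|\le1}\frac{mS(1+\tau)(1-\tau^2)\sqrt{m+S\tau^2}}{2\big[(m+S\tau^2)^2+mS(1-\tau^2)(m-S\tau^2)\big]} .$$

*(ii) Let $m_0=(15-\sqrt{33})/2\approx4.628$. If $m\ge m_0$, then $K(m,S)<\infty$ if and only if $S<T(m)$. If $m<m_0$, some binary family with $\sum_{n\ge2}m_n<T(m)$ has a discontinuous testing accuracy.*

Part (i) is never weaker than (1), including its numerical factor (appendix E). Part (ii) identifies exactly when the one-feature condition extends to dependent features. For weak invariant features the difference is large. As $m\to0$, we have $T(m)\to8$, whereas the threshold of Theorem 4 is $S\sim4m^{1/3}$ (appendix C).

### 3.3 Separability of Independent Features

Dependent features can flip together and act as one strong feature, so Theorem 4 must restrict their total separability. Now suppose that the $a_n$ are independent in training, with $\mathbb P(a_n=1)=\zeta_n\in(0,1)$. This is the model of Wang and Wang (2024) with equal ratios in the two classes. In this case

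$$d(\gamma,\gamma')=\sum_{n\ge2}|\operatorname{logit}\zeta_n-\operatorname{logit}\zeta'_n| .$$

**Theorem 5.** *Consider binary families and training distributions with independent attributes.*

*(i) Suppose $m_n\le m$ for every $n\ge2$. Then, for any $N$, the optimal classifier is unique and*

$$\|w_\gamma-w_{\gamma'}\|\le\frac{4\,d(\gamma,\gamma')}{\sqrt m},\qquad |A(\gamma_{\rm te};\gamma)-A(\gamma_{\rm te};\gamma')|\le1.6\sqrt{\frac{\Lambda}{m}}\;d(\gamma,\gamma'),$$

*where $\Lambda=\|\mathbb E_{\gamma_{\rm te}}\mu\mu^T\|_{\rm op}$. For uniform testing proportions, $\Lambda=m$.*

*(ii) For every $\varepsilon>0$, testing accuracy can be discontinuous under the weaker hypothesis $m_n\le(1+\varepsilon)m$.*

*(iii) It can also be discontinuous under the hypothesis $m_n<T(m)$ for all $n$. This happens for $N=4$, $m_2=m_3=m_4=8$, and every sufficiently small $m$.*

## 4 CONCLUSIONS

One index of the two separabilities decides whether testing accuracy is Lipschitz in the training log-odds for every group structure. The same index gives the best probit constant up to an absolute factor. Under independence, a condition on the strongest spurious feature suffices, however many features there are.

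Like (1), these results concern population-optimal linear classifiers without an intercept. Optimality of $K^+$ is proved for (3), not for its consequence (4). Two thresholds for narrower classes remain open: the exact one for dependent binary features when $m<m_0$, and the exact one for independent features, which we place between $m$ and $T(m)$.

## References

Alloula, A., Jones, C., Wakefield-Skorniewska, Z., Quinzan, F., and Papież, B. W. (2025). When does subgroup balance matter? Predicting performance sensitivity from latent separability. *arXiv:2512.09496*.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Miller, J., et al. (2021). Accuracy on the line: On the strong correlation between out-of-distribution and in-distribution generalization. In *ICML*.

Nagarajan, V., Andreassen, A., and Neyshabur, B. (2020). Understanding the failure modes of out-of-distribution generalization. *arXiv:2010.15775*.

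Pan, Z., Wang, Y., Lu, S., and Wang, X. (2026). Guiding data allocation for robust subpopulation generalization. *arXiv:2611.12884*.

Ray, S. and Lindsay, B. G. (2005). The topography of multivariate normal mixtures. *Annals of Statistics*, 33(5):2042–2065.

Sagawa, S., Koh, P. W., Hashimoto, T. B., and Liang, P. (2019). Distributionally robust neural networks for group shifts. *arXiv:1911.08731*.

Sagawa, S., Raghunathan, A., Koh, P. W., and Liang, P. (2020). An investigation of why overparameterization exacerbates spurious correlations. In *ICML*.

Wang, X., Lu, W.-S., and Antoniou, A. (2000). Constrained minimum-BER multiuser detection. *IEEE Transactions on Signal Processing*, 48(10).

Wang, Y., Pan, Z., and Wang, X. (2026). On the effects of adversarial perturbations on distribution robustness. *arXiv:2601.16464*.

Wang, Y. and Wang, X. (2024). On the effect of key factors in spurious correlation: A theoretical perspective. In *AISTATS*, PMLR 238:3745–3753.

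Yeh, C.-C. and Barry, J. R. (2000). Adaptive minimum bit-error rate equalization for binary signaling. *IEEE Transactions on Communications*, 48(7).

# Supplementary Materials

Expectations are under $\nu$ unless marked otherwise. We split vectors as $v=(v_1,v_u)$, in the same way as $\mu=(b,u)$.

## A Proof of Lemma 1

(i) Let $Z=\sum_g\gamma_g\phi(w^T\mu_g)$. The gradient of the training accuracy on the sphere is

$$Z\big(\mathbb E\mu-(w^T\mathbb E\mu)w\big).$$

The first coordinate of $\mathbb E\mu$ is $b>0$. Hence the critical points in $\Omega=\{\|w\|=1,\ w_1\ge0\}$ are exactly the stationary classifiers, and they have $w_1>0$. Changing the sign of a negative $w_1$ increases every margin, so all maximizers lie in $\Omega$.

At a stationary $w$, the second derivative along $w\cos\alpha+v\sin\alpha$ is

$$\sum_g\gamma_g\big(\phi'(X_g)Y_g^2-\phi(X_g)X_g\big)=-ZH(\nu,v).$$

This proves (i).

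(ii) Every critical point in $\Omega$ is now a nondegenerate local maximum, so there are finitely many. On $w_1=0$, the gradient has first coordinate $Zb>0$. Thus the gradient ascent flow preserves $\Omega$, and each trajectory converges to one of these maxima. Their basins are nonempty, disjoint and relatively open, and they cover the connected set $\Omega$. There is therefore only one.

(iii) Smoothness follows from the implicit function theorem and uniqueness. Differentiate

$$\sum_g\gamma_ge^{\theta h_g}\phi(w^T\mu_g)\mu_g=Z_\theta\,\rho\,w,\qquad Z_\theta=\sum_g\gamma_ge^{\theta h_g}\phi(w^T\mu_g).$$

Taking the inner product with $v$ and dividing by $Z_\theta$ gives (2). For $v=\dot w/\|\dot w\|$, the left side of (2) is $\|\dot w\|H$. The right side is at most $q\operatorname{osc}(h)/2$, because $\mathbb EY=0$. □

## B Proof of Lemma 2

Suppose some choice $\gamma\mapsto w_\gamma$ makes every group accuracy continuous. By Lemma 1(i), $w_\gamma$ lies in the span of the means. It is therefore a linear function of its margins, and so is continuous in $\gamma$.

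For $w\in\Omega$, define $\gamma[w]_g\propto\nu_g/\phi(w^T\mu_g)$. The map $w\mapsto w_{\gamma[w]}$ is a continuous self-map of $\Omega$, which is homeomorphic to a closed ball. Brouwer's theorem gives a fixed point. That point is optimal for $\gamma[w]$ and has boundary distribution $\nu$. Lemma 1(i) gives $H(\nu,v)\ge0$, a contradiction. □

## C Proof of Lemma 3

**Reduction.** Let $J=-\mathbb E[XY^2]/\rho$. This is homogeneous of degree two in the means, so we may take $m=1$ and $S=r$. Write $u=\sqrt r\,x$ with $\|x\|\le1$. After adding a zero coordinate if needed and rotating,

$$\mathbb Ex=\tau e_1,\quad 0\le\tau\le1,\qquad v_u=\|v_u\|(c_1e_1+c_2e_2),\quad c_1^2+c_2^2=1 .$$

Put

$$t=r\tau^2,\quad B=r\tau,\quad D=B-1,\quad\sigma=1-\tau^2,\quad U=c_1(x_1-\tau)+c_2x_2 .$$

Then $\rho^2=1+t$, $X=(1+Bx_1)/\rho$ and $Y=\sqrt r\|v_u\|U$. The conditions $v\perp\bar w(\nu)$ and $\|v\|=1$ give $\|v_u\|^{-2}=(1+t)c_1^2+c_2^2$. Hence

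$$J=\frac{rF}{(1+t)\big((1+t)c_1^2+c_2^2\big)},\qquad F=D\,\mathbb EU^2-B\,\mathbb E[(1+x_1)U^2].\tag{5}$$

If $B\le1$, then $X\ge0$ and $J\le0$. If $\tau=1$, then $x$ is constant and $J=0$. This settles $r\le1$. From now on assume $r>1$ and $1/r<\tau<1$.

**A moment inequality.** Let $f_i=\mathbb E[x_iU]$. Consider the functions $\sqrt{1+x_1}$ and $x_2/\sqrt{1+x_1}$, the second set to zero at $x_1=-1$. They are orthogonal in $L^2(\nu)$. The first has squared norm $1+\tau$. The second has squared norm at most $1-\tau$, since $x_2^2\le1-x_1^2$. Bessel's inequality for $\sqrt{1+x_1}\,U$ gives

$$\mathbb E[(1+x_1)U^2]\ge\frac{f_1^2}{1+\tau}+\frac{f_2^2}{1-\tau}.$$

The covariance matrix $C$ of $(x_1,x_2)$ has trace at most $\sigma$, so $C^2\preceq\sigma C$. As $(f_1,f_2)^T=C(c_1,c_2)^T$, we obtain

$$\mathbb EU^2=c_1f_1+c_2f_2\ge(f_1^2+f_2^2)/\sigma .$$

Combining these facts, for every $\lambda\ge0$,

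$$F\le(D+\lambda)(c_1f_1+c_2f_2)-\frac{B-t+\lambda}{\sigma}f_1^2-\frac{B+t+\lambda}{\sigma}f_2^2 .$$

Maximize over $f_1,f_2$ and substitute in (5). The result is a ratio of linear forms in $(c_1^2,c_2^2)$, so

$$J\le\frac{(r-t)(D+\lambda)^2}{4(1+t)}\max\Big\{\frac1{(1+t)(B-t+\lambda)},\ \frac1{B+t+\lambda}\Big\}.\tag{6}$$

Taking $\lambda=0$ gives $J\le\max\{P,Q\}$, where

$$P(\tau)=\frac{(1+\tau)D^2}{4\tau(1+t)^2},\qquad Q(\tau)=\frac{(1-\tau)D^2}{4\tau(1+t)}.$$

This is the claimed upper bound for $r\ge r_0$.

Let $\tau_b\in(1/r,1)$ be the positive root of $2t-B-1=0$. For $\tau\ge\tau_b$ we may also take $\lambda=2t-B-1$. This gives $J\le\max\{P_0,Q_0\}$, where

$$P_0(\tau)=\frac{(r-t)(t-1)}{(1+t)^2},\qquad Q_0(\tau)=\frac{(r-t)(t-1)^2}{(1+t)(3t-1)}.$$

**The shapes of $P_0$ and $P$.** We have $dP_0/dt=(3r+1-(r+3)t)/(1+t)^3$. Thus $P_0$ is maximized at the point $\tau_*$ with $t_*=(3r+1)/(r+3)$, and

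$$P_0(\tau_*)=\frac{(r-1)^2}{8(r+1)}=\kappa_0 .$$

The inequality $\tau_b\le\tau_*$ means $2t_*-1\ge\sqrt{rt_*}$. On squaring, it becomes $(r-1)(3r^2-12r+1)\le0$. So $\tau_b\le\tau_*$ exactly when $r\le r_0$, with equality only at $r_0$. Also,

$$P-P_0=\frac{(1+\tau)(2t-B-1)^2}{4\tau(1+t)^2},\tag{7}$$

so $P$ and $P_0$ have the same value and derivative at $\tau_b$.

Next we show that $P$ is unimodal. Let

$$G=\frac{\tau P'}{P}=-2-\frac1{1+\tau}+\frac2{B-1}+\frac4{1+t}.$$

If $t\ge3$, then $B\ge3$ and $G<0$. If $t\le3$, then

$$G'=\frac1{(1+\tau)^2}-\frac{2r}{(B-1)^2}-\frac{8B}{(1+t)^2}<1-\frac2t-\frac{8t}{(1+t)^2}<0 .$$

The last step uses $2/t\ge1$ for $t\le2$, and $8t/(1+t)^2\ge3/2$ for $2\le t\le3$. So $G$ changes sign at most once, from positive to negative.

It follows that $P$ increases on $[1/r,\tau_b]$ when $r\le r_0$, and that $P$ attains its maximum in $(1/r,\tau_b]$ when $r\ge r_0$.

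**The upper bound for $r\le r_0$.** The inequality $Q\le P$ is equivalent to $r\tau(1-\tau)\le2$, which holds since $r<4$. For $\tau\le\tau_b$ we therefore have $J\le P(\tau_b)=P_0(\tau_b)\le\kappa_0$.

For $\tau\ge\tau_b$ we have $t>1$. Since $3t^2-8t+9>0$,

$$(1+t)(3t-1)\ge10(t-1)\ge2(r+1)(t-1).$$

Together with $(r-t)(t-1)\le(r-1)^2/4$, this gives $Q_0\le\kappa_0$. Again $J\le\kappa_0$.

**Attainment.** First take $c_1=1$, and let $x$ have mean $\tau e_1$ and support $\{-e_1,(\tau+\delta)e_1\}$, where $0<\delta\le1-\tau$. Then

$$F=(1+\tau)(D\delta-B\delta^2).$$

The choice $\delta=1-\tau$ is one binary feature and gives $J=P_0(\tau)$. The choice $\delta=D/(2B)$ is allowed exactly when $\tau\le\tau_b$, and gives $J=P(\tau)$.

Next take $c_2=1$ and $\delta=D/(2B)<1/2$. Let $x$ have mean $\tau e_1$ and support consisting of $e_1$ and the two points of the unit circle with $x_1=-1+\delta$. Then $F=(1-\tau)(D\delta-B\delta^2)$ and $J=Q(\tau)$. The maximum of $Q$ is interior, since $Q$ vanishes at both endpoints.

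These examples attain the upper bounds in both ranges. Both arguments apply at $r=r_0$, so the formulas agree there and $\kappa$ is continuous.

For one binary feature, $x=\pm e_1$ and $F=c_1^2\sigma(t-1)$. Hence $J\le\max\{P_0,0\}$, and the maximum is $\kappa_0$. □

**Remark.** We have $Q\le r^{3/2}\sqrt t/(4(1+t))\le r^{3/2}/8$, and

$$Q(r^{-1/2})=(1-r^{-1/2})^3\,r^{3/2}/8.\tag{8}$$

The maximizer of $P$ has $t<3$, and $\sqrt t/(1+t)^2<1/3$. Thus $\max P\le(1+\sqrt{3/r})\,r^{3/2}/12$. Undoing the scaling, $\kappa\sim S^{3/2}/(8\sqrt m)$ as $S/m\to\infty$. By the lemma, $\kappa$ is nondecreasing in $S$, so the threshold is $S\sim4m^{1/3}$ as $m\to0$.

## D Proof of Theorem 4

**Preliminary bounds.** Fix a pair, and let $\bar u=\mathbb Eu$ and $\tau=\|\bar u\|/s$. For every group, $Y_g=v_u^T(u_g-\bar u)$. These values lie in an interval of length at most $2s$ containing zero, and $\mathbb EY_+=\mathbb EY_-=q/2$. Therefore

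$$|Y_g|\le2s,\qquad q^2\le\mathbb EY^2\le sq\le s^2.\tag{9}$$

Also, for every group,

$$X_g\ge\frac{m-S\tau}{\sqrt{m+S\tau^2}}\ge\frac{m-S}{\sqrt{m+S}},\tag{10}$$

because the middle expression decreases in $\tau$.

**Part (i).** Lemma 3 gives $H\ge(1-\kappa)\rho>0$ for every pair, so all parts of Lemma 1 apply. It also gives $\kappa_0\le\kappa<1$. We claim that

$$\frac qH\le\frac{\min\{s,5\}}{b(1-\kappa)}.\tag{11}$$

If $q\le5$, this follows from (9). Suppose $q>5$. Then $s>5$ and $\tau<1$. Put

$$\bar m=\max\{m,S\},\qquad V=\bar u^Tu,\qquad W=\bar m+V>0 .$$

Since $|V|\le S\tau$ and $\mathbb EV=S\tau^2$,

$$\mathbb E\frac1W=\mathbb E\frac{\bar m-V}{\bar m^2-V^2}\le\frac{\bar m-S\tau^2}{\bar m^2-S^2\tau^2}\le\frac1{\bar m}.$$

By Cauchy–Schwarz, $\mathbb E[WY^2]\ge\bar mq^2$. Moreover, $\kappa_0<1$ implies $\bar m-m\le\sqrt{8(S+m)}\le4\sqrt{\bar m}$. Using $\rho X=W-(\bar m-m)$ and (9), we get

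$$\rho H\ge\rho^2+\bar mq^2-4\bar mq\ge\rho^2+\bar mq^2/5\ge2\rho bq/\sqrt5 .$$

This proves (11).

Join $\gamma$ to $\gamma'$ by $\gamma_\theta\propto\gamma e^{\theta h}$, where $h=\log(\gamma'/\gamma)$, and write $d=\operatorname{osc}h$. Lemma 1(iii), (9) and (11) give

$$|\dot w^T\mu_g|\le2s\|\dot w\|\le K^+d\qquad\text{for every }g.$$

The function $I=\phi\circ\Phi^{-1}$ is concave, since $I''=-1/I$. By Jensen's inequality, the testing accuracy along the path satisfies

$$|\dot A|\le K^+d\sum_g\gamma_{{\rm te},g}\,I\big(\Phi(w^T\mu_g)\big)\le K^+d\,I(A).$$

Integrating over $[0,1]$ gives (3). By (10), $\Phi^{-1}(A)\ge(m-S)/\sqrt{m+S}$, so $I(A)\le\phi\big((m-S)_+/\sqrt{m+S}\big)$. This gives (4).

For one binary feature, Lemma 3 gives $H\ge(1-\kappa_0)\rho$, and the same proof applies with $\kappa_0$.

**Part (ii).** Take a pair in which $v$ minimizes $H(\nu,\cdot)$. Set $w=\bar w(\nu)$ and $\gamma_g\propto\nu_g/\phi(w^T\mu_g)$. Then $w$ is stationary for $\gamma$, and it is optimal by Lemma 1.

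Perturb $\gamma$ with $h=\mathbf 1\{Y>0\}$. The left side of (2) is a symmetric bilinear form on $w^\perp$, and $v$ is an eigenvector with eigenvalue $H$. Hence $v^T\dot w=q/(2H)$. The relation $\dot w\perp(b,\bar u)$ gives $\|\dot w_u\|\ge b\|\dot w\|/\rho$.

Add a testing group with training weight zero and $u=\pm s\dot w_u/\|\dot w_u\|$. For one of the two signs, its margin changes at rate at least $s\|\dot w_u\|$. Its margin is the probit of its accuracy, so

$$K(m,S)\ge\frac{sbq}{2\rho H}.\tag{12}$$

Suppose $\kappa\le1/2$. Take $p=2$ and $u=\pm\min\{s,1\}$ with equal weights. Then $\rho=b$, $q=\min\{s,1\}$ and $H\le2b$. By (12),

$$K\ge\frac{s\min\{s,1\}}{4b}\ge\frac{K^+}{40}.$$

Suppose $1/2<\kappa<1$, so that $S>m$. Take an extremal pair from Lemma 3, for which $H=(1-\kappa)\rho$. Put $\xi=(S-m)/\sqrt{S+m}\le\min\{s,\sqrt8\}$. By (9) and (10),

$$\kappa\rho=-\mathbb E[XY^2]\le\xi sq\le s^3 .$$

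Substituting in (12) gives

$$K\ge\frac{b\kappa}{2\rho\xi(1-\kappa)}.$$

- If $S\le4m$, then $\rho\le\sqrt5\,b$, so $K\ge1/(26(1-\kappa))$. Here $K^+\le10/(1-\kappa)$, so $K\ge K^+/260$.
- If $S>4m$, then (8) gives $\kappa\ge s^3/(64b)$, and hence $\rho\le64b$. Thus $K\ge S/(8192\,b(1-\kappa))\ge K^+/8192$.

**Part (iii).** Let $S_1\le S$ be the least value with $\kappa(m,S_1)=1$. It exists by continuity. By definition, $K(m,\cdot)$ is nondecreasing. Letting $S'\uparrow S_1$ in (ii) shows that $K(m,S)=\infty$. If $\kappa>1$, the extremal pair has $H<0$, and Lemma 2 applies. □

## E Proof of Corollary 4.1

(i) Optimal classifiers lie in the span of the means, so we work in the plane. Let $\mu=(b,sa)$ and $\tau=\mathbb Ea\in(-1,1)$. Then $\rho^2=m+S\tau^2$, $w=(b,s\tau)/\rho$ and $v=(-s\tau,b)/\rho$. Direct calculation gives

$$Y=\frac{bs(a-\tau)}\rho,\qquad H=\frac{\rho^4+mS(1-\tau^2)(m-S\tau^2)}{\rho^3}.$$

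The perturbation $h=\mathbf 1\{a=1\}$ moves $\operatorname{logit}\zeta_{\rm tr}$ at unit speed, and $\mathbb E[hY]=bs(1-\tau^2)/(2\rho)$. By (2), the margin of group $a$ moves at speed $|Y_a|\,\mathbb E[hY]/H$.

For $a=-1$, this is the expression maximized in $K_1$. For $a=1$, it is the same expression at $-\tau$. The integration in appendix D now proves (3) with $K_1$. As in part (ii) there, every $\tau\in(-1,1)$ arises from some training ratio. Testing on the group $a=-1$ shows that no smaller constant works.

To compare with (1), let $\omega=\frac12\operatorname{logit}\zeta_{\rm tr}$. The speed for $a=-1$ also equals $\frac{mS(1+\tau)}{2\rho^3}\frac{d\tau}{d\omega}$. Wang and Wang (2024) introduce $M$ as an upper bound on $d\tau/d\omega$. For any such bound, $K_1\le SM/\sqrt m$. Hence $K_1/\sqrt{2\pi}$ is at most the constant in (1).

(ii) The ratio $T(m)/m=1+4/(\sqrt{m+1}-1)$ is strictly decreasing and equals $r_0$ at $m_0$.

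Let $m\ge m_0$. If $S<T(m)$, then $S<r_0m$ and $\kappa=\kappa_0<1$. If $S\ge T(m)$, then $\kappa\ge\kappa_0\ge1$. Theorem 4 gives the first assertion.

Let $m<m_0$, and start with $S=T(m)$. Then $r=S/m>r_0$ and $\tau_*<\tau_b$. By (7), $mP(\tau_*)>\kappa_0(m,S)=1$. So the corresponding two-point example of appendix C, supported on $x_1\in\{-1,x_+\}$, has $H<0$. This strict inequality persists if we decrease $S$ slightly and replace $x_+$ by a nearby number $2j/k-1$, with integers $0<j\le k$.

Take $k$ binary features with $m_n=S/k$, and let $e_1$ be the direction of the all-ones vector. Replace the point $-1$ by the all-minus sign vector. Replace the other point by the uniform distribution on sign vectors with exactly $j$ plus signs. Then $\mathbb Eu$ is still parallel to $e_1$, and the distribution of $e_1^Tu$ is unchanged. So $\rho$ and the distribution of $(X,Y)$ are unchanged, and Lemma 2 applies. □

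## F Proof of Theorem 5

**Part (i).** We use two standard facts (Boucheron et al., 2013, Lemmas 2.2 and 4.18).

- Under any product measure $\gamma^\circ$ on signs, $L=\sum_nc_na_n$ satisfies $\log\mathbb E_{\gamma^\circ}e^{\alpha(L-\mathbb E_{\gamma^\circ}L)}\le\alpha^2\|c\|^2/2$ for all real $\alpha$.
- Consequently, $(\mathbb E_\nu L-\mathbb E_{\gamma^\circ}L)^2\le2\|c\|^2\,\mathrm{KL}(\nu\|\gamma^\circ)$ for every $\nu$.

Let $w$ be stationary for a product measure $\gamma$, with boundary distribution $\nu$, and let $v\perp w$ be a unit vector. We will prove

$$H\ge\rho\Big(\frac1{20}+\frac{q^2}{12}\Big)\ge\frac{\rho q}8 .\tag{13}$$

*Step 1: comparison with a product measure.* Since $X$ is affine in the signs, $\gamma^\lambda\propto\gamma e^{-\lambda X}$ is a product measure. The function $\lambda\mapsto\mathbb E_{\gamma^\lambda}X$ is bounded and continuous, so we can fix $\lambda$ with $\mathbb E_{\gamma^\lambda}X=\lambda$. Stationarity gives $w_1=b/\rho$, so

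$$\operatorname{Var}_{\gamma^\lambda}X\le\sum_{n\ge2}w_n^2m_n\le m\Big(1-\frac m{\rho^2}\Big)\le\frac{\rho^2}4 .$$

The density $d\nu/d\gamma^\lambda$ is proportional to $e^{-(X-\lambda)^2/2}$. By Jensen's inequality, its normalizing constant is at least $e^{-\rho^2/8}$. Thus

$$\frac{d\nu}{d\gamma^\lambda}\le\exp\Big(\frac{\rho^2}8-\frac{(X-\lambda)^2}2\Big),\qquad 2\,\mathrm{KL}(\nu\|\gamma^\lambda)+\mathbb E(X-\lambda)^2\le\frac{\rho^2}4 .\tag{14}$$

In particular, $|\rho-\lambda|\le\mathbb E|X-\lambda|\le\rho/2$. Write $\lambda=\rho/2+\delta$, where $0\le\delta\le\rho$. Then

$$2\,\mathrm{KL}(\nu\|\gamma^\lambda)\le\frac{\rho^2}4-(\rho-\lambda)^2\le\delta\rho,\qquad \mathbb E(\lambda-X)_+=\frac{\mathbb E|X-\lambda|+\lambda-\rho}2\le\frac\delta2 .\tag{15}$$

We have $\mathbb E_\nu Y=0$ and $\sum_{n\ge2}v_n^2m_n\le m\le\rho^2$. The two standard facts therefore give

$$\mathbb E_{\gamma^\lambda}Y^2=\operatorname{Var}_{\gamma^\lambda}Y+(\mathbb E_{\gamma^\lambda}Y)^2\le\rho^2(1+\delta\rho).\tag{16}$$

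*Step 2: small and negative margins.* If $X=\delta/10-x$ with $x\ge0$, then $\lambda-X=\rho/2+0.9\delta+x$. By (14), the density there is at most $e^{-0.45\delta\rho-\rho x/2}$. Using $xe^{-\rho x/2}\le2/(e\rho)$ and (16),

$$\mathbb E[(\delta/10-X)_+Y^2]\le\frac{2\rho}e(1+\delta\rho)e^{-0.45\delta\rho}\le\frac{2e^{-1.55}}{0.45}\,\rho<0.95\rho .$$

With $W=\max\{X,\delta/10\}$, it follows that $H\ge\rho/20+\mathbb E[WY^2]$.

*Step 3: the remaining margins.* If $\delta>0$, then pointwise

$$\frac1W\le\frac1\lambda+\frac{10(\lambda-X)_+}{\lambda\delta}.$$

So (15) gives $\mathbb E[1/W]\le6/\lambda\le12/\rho$. If $\delta=0$, then (15) forces $X\ge\lambda$, and the same bound holds. By Cauchy–Schwarz, $\mathbb E[WY^2]\ge\rho q^2/12$. This proves the first inequality in (13). The second follows from $1/20+q^2/12\ge q/\sqrt{60}$.

*Step 4: integration.* The path $\gamma_\theta\propto\gamma^{1-\theta}(\gamma')^\theta$ consists of product measures. Lemma 1 and (13) give uniqueness and $\|\dot w\|\le4d(\gamma,\gamma')/b$. Also,

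$$|\dot A|\le\frac{\mathbb E_{\gamma_{\rm te}}|\dot w^T\mu|}{\sqrt{2\pi}}\le\sqrt{\frac\Lambda{2\pi}}\,\|\dot w\| .$$

Integrating and using $4/\sqrt{2\pi}<1.6$ gives both bounds. For uniform testing proportions, $\mathbb E_{\gamma_{\rm te}}\mu\mu^T$ is diagonal with nonzero entries $m,m_2,\dots,m_N$, so $\Lambda=m$.

**Part (ii).** Take $N=2$ and $m_2=(1+\varepsilon)m$. For large $m$ we have $\kappa_0>1$, and Lemmas 2 and 3 apply.

**Part (iii).** Here $u=\sqrt8\,(a_2,a_3,a_4)$, and $8<T(m)$ for every $m>0$. Let $b=\varepsilon^2$ with $\varepsilon>0$ small, and put

$$\hat w=(4,1,1)/\sqrt{18},\qquad\hat v=(1,-2,-2)/3 .$$

Suppose some choice of optimal classifiers makes all group accuracies continuous in the three ratios. As in appendix B, that choice is continuous.

For $w\in\Omega$, the distributions proportional to $e^{\eta^Tu}\phi(w^T\mu)$, $\eta\in\mathbb R^3$, form a minimal exponential family on the vertices of a cube. Its mean map is a diffeomorphism onto the open cube. Hence a unique $\eta(w)$, continuous in $w$, gives $u$ the mean $\varepsilon\hat w$. The training distribution $\gamma[w]\propto e^{\eta(w)^Tu}$ is a product measure.

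Brouwer's theorem for $w\mapsto w_{\gamma[w]}$ now yields an optimal classifier whose boundary distribution $\nu$ has $\mathbb E\mu=(\varepsilon^2,\varepsilon\hat w)$. For the pair $(\nu,(0,\hat v))$,

$$\rho=\varepsilon\sqrt{1+\varepsilon^2},\qquad X=\hat w^Tu+O(\varepsilon^2),\qquad Y=\hat v^Tu .$$

Let $\nu_0\propto\phi(\hat w^Tu)$. This distribution is invariant under $u\mapsto-u$, and its covariance $C_0$ is invertible. The implicit function theorem gives $\eta=\varepsilon C_0^{-1}\hat w+O(\varepsilon^2)$. Writing $\ell=\hat w^TC_0^{-1}u$, we obtain

$$H=\varepsilon(1+R)+O(\varepsilon^2),\qquad R=\mathbb E_{\nu_0}\big[\ell\,(\hat w^Tu)(\hat v^Tu)^2\big].$$

To compute $R$, let $j=a_2(a_3+a_4)/2\in\{-1,0,1\}$. Then

$$\hat w^Tu=\tfrac43a_2(2+j),\qquad(\hat v^Tu)^2=\tfrac89(1-4j)^2 .$$

Under $\nu_0$, the probabilities $p_{-1},p_0,p_1$ of the values of $j$ are proportional to $e^{-8/9},\,2e^{-32/9},\,e^{-8}$. By symmetry in $a_3$ and $a_4$, we can write $\ell=a_2(\ell_0+\ell_1j)$.

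Put $\beta_j=12p_j(\ell_0+\ell_1j)$. The identity $\mathbb E_{\nu_0}[\ell u]=\hat w$ says that $\sum_j\beta_j=4$ and $\beta_1-\beta_{-1}=1$. Since $\beta_j/p_j$ is affine in $j$, we also have $\beta_1/p_1+\beta_{-1}/p_{-1}=2\beta_0/p_0$. Solving these equations gives

$$\beta_1=\frac{5e^{32/9}+e^{8/9}}{e^8+2e^{32/9}+e^{8/9}}<\frac{5\cdot36+3}{2900}<\frac1{10}.$$

Therefore

$$R=\tfrac8{81}\,(25\beta_{-1}+2\beta_0+27\beta_1)=\tfrac8{81}\,(48\beta_1-15)<-1 .$$

So $H<0$ for all sufficiently small $\varepsilon$, contradicting Lemma 1(i). □
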